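# OPTIMALITY CONDITIONS IN PORTFOLIO ANALYSIS WITH LAW-INVARIANT DEVIATION MEASURES THAT MAY BE INFINITE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rockafellar, Uryasev and Zabarankin characterized portfolios of minimum deviation under linear constraints by means of risk identifiers. For necessity they required the deviation measure to be finite and continuous on $\mathcal L^2$. That requirement is removed here for all lower semicontinuous, law-invariant deviation measures on an atomless probability space. After a change of instruments, if one is needed, a feasible portfolio of finite deviation is optimal exactly when the multiplier equations hold with an integrable identifier and two tail vectors. When all portfolios have finite deviation, the tail vectors are combinations of limiting CVaR subgradients that do not depend on the deviation measure.

The reach of the original condition is also determined. For a lower semicontinuous deviation measure, law invariant or not, whose domain is dense in a subspace, the condition is necessary in every problem if and only if that domain is closed. For a given market on an atomless space, it is necessary for all lower semicontinuous, law-invariant measures if and only if the returns are bounded and every extreme point of the convex hull of their support is an atom.

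**Keywords:** *deviation measures, optimality conditions, risk identifiers, master funds, CAPM-like relations, tail betas, conditional value-at-risk, entropic value-at-risk.*

## 1 Introduction

In classical portfolio theory, optimality is expressed through covariances with the optimal portfolio. Rockafellar, Uryasev and Zabarankin [17] showed that, for a general deviation measure, a *risk identifier* of the portfolio takes over that role. Their main theorem [17, Theorem 2] gives a condition that is sufficient for every lower semicontinuous deviation measure, and necessary when the measure is finite and continuous. Their characterization of master funds [17, Theorem 5] carries the latter assumption too.

On an atomless space, this leaves out worst-case deviations, $\mathcal L^p$ deviations with $p>2$, and the deviation derived from entropic value-at-risk [1]. The last of these is used with returns whose exponential moments exist only up to a finite order [4].

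Later work has mainly treated such measures under conditions that restore compactness. Cherny and Madan [3] obtain a CAPM for coherent risk when the tails of the assets are negligible uniformly over the dual set. Herdegen and Khan [9] allow infinite values in their dual characterizations of $\rho$-arbitrage, but note that the characterization of its strong form is lost for returns outside an Orlicz heart. Liebrich and Svindland [13] obtain subgradients in the dual of a Banach lattice attached to a monotone risk measure, and give conditions that rule out singular ones. For entropy functionals, singular corrections to optimality conditions appear in Borwein and Lewis [2].

Here we keep the singular part and describe it. Section 2 introduces extended risk identifiers. Section 3 proves that they characterize optimality for every lower semicontinuous, law-invariant deviation measure on an atomless space (Theorem 1). No finiteness, monotonicity or uniform integrability is assumed, and the returns need only be square integrable. Theorem 2 identifies the new terms when all portfolios have finite deviation. Section 4 gives two exact criteria for the necessity of the original condition, one on the deviation measure and one on the market (Theorems 3 and 4). Sections 5 and 6 treat master funds. In the last example, no nonzero portfolio has even an integrable identifier, yet the betas come out in closed form.

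Several tools are borrowed. Mixtures of conditional value-at-risk (CVaR) are used as in Kusuoka's representation [12]. The main proof combines Komlós' theorem [11] with the Kadec–Pełczyński device of splitting a sequence into a convergent part and a concentrating part. The tail functionals are modeled on Dixmier's traces [6]. The term "tail beta" is used in a related empirical sense in [18].

We turn to notation. A *deviation measure* on $\mathcal L^2=\mathcal L^2(\Omega)$ is a functional $\mathcal D:\mathcal L^2\to[0,\infty]$ such that

(D1) $\mathcal D(X+C)=\mathcal D(X)$ for constants $C$;

(D2) $\mathcal D(0)=0$ and $\mathcal D(\lambda X)=\lambda\mathcal D(X)$ for $\lambda>0$;

(D3) $\mathcal D(X+X')\le\mathcal D(X)+\mathcal D(X')$;

(D4) $\mathcal D(X)>0$ for nonconstant $X$.

*All deviation measures below are lower semicontinuous.* The domain $\operatorname{dom}\mathcal D$ is the set where $\mathcal D$ is finite. By [16, Theorem 1],

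$$\mathcal D(X)=\sup_{Q\in\mathcal Q}E[(EX-X)Q],\qquad \mathcal Q=\{Q\in\mathcal L^2\mid EX-E[XQ]\le\mathcal D(X)\text{ for all }X\}.\tag{1.1}$$

The *risk envelope* $\mathcal Q$ is closed and convex, contains $1$, and has $EQ=1$ for all its elements. An element attaining the supremum is a *risk identifier* of $X$. Equivalently, $1-Q\in\partial\mathcal D(X)$; see [17, Proposition 1].

We call $\mathcal D$ *law invariant* if $\mathcal D(X)$ depends only on the distribution of $X$. *Whenever law invariance is mentioned, $\Omega$ is assumed atomless.* The returns themselves may still be discretely distributed.

Let $r=(r_1,\dots,r_n)$ be rates of return in $\mathcal L^2$, and let $\xi=Er-r$ be the vector of their downsides. For finite index sets $I$ and $J$, the problem is

$$(\mathcal P)\qquad\text{minimize } f(x)=\mathcal D(x\cdot r)\ \text{ over }\ S=\{x\mid a_k\cdot x\ge b_k\ (k\in I),\ \ a_k\cdot x=b_k\ (k\in J)\}.$$

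Throughout, $x^*$ is a feasible portfolio with $f(x^*)<\infty$, and $X^*=x^*\cdot r$. Let $\Lambda(x^*)$ consist of the vectors $\sum_k\lambda_ka_k$ with $\lambda_k\ge0$ for $k\in I$ and $\lambda_k=0$ for the constraints that are slack at $x^*$. By Farkas' lemma,

$$\Lambda(x^*)=\{p\mid p\cdot x\ge p\cdot x^*\text{ for all }x\in S\}.\tag{1.2}$$

The condition of [17, Theorem 2] then reads

$$(\mathrm C)\qquad E[\xi Q]\in\Lambda(x^*)\ \text{ for some risk identifier }Q\text{ of }X^*.$$

## 2 Mixed CVaR Deviations and Extended Risk Identifiers

Let $q_X$ be a quantile function of $X$, and put

$$c_X(\alpha)=\int_0^\alpha(EX-q_X(t))\,dt,\qquad \mathcal D_\alpha(X)=\frac{c_X(\alpha)}{\alpha}=\mathrm{CVaR}_\alpha(X-EX).$$

The function $c_X$ is continuous and concave on $[0,1]$ and vanishes at both ends. It is positive in between unless $X$ is constant. Moreover

$$c_{-X}(\alpha)=c_X(1-\alpha),\qquad E[(EX-X)1_B]\le c_X(P(B))\ \text{ for every event }B.\tag{2.1}$$

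Each integrable $Q$ generates a mixture of CVaR deviations,

$$\mathcal M_Q(X)=\int_{-\infty}^{\infty}c_X\big(P(Q>y)\big)\,dy\in[0,\infty].\tag{2.2}$$

Adding a constant to $Q$ does not change $\mathcal M_Q$.

**Proposition 1** (estimates on the risk envelope)**.** *Let $X\in\mathcal L^2$ and $\ell=EX-X$.*

(a) *If $Q$ and $XQ$ are integrable, then $E[\ell Q]\le\mathcal M_Q(X)$.*

(b) *If $\mathcal D$ is law invariant and $Q\in\mathcal Q$, then $\mathcal M_Q(X)\le\mathcal D(X)$.*

(c) *If $\mathcal D$ is law invariant and finite at some nonconstant random variable, then $K=\sup_{Q\in\mathcal Q}E|Q|$ is finite, and*

$$E[(\ell Q)_+]\le 2K\,E|\ell|+2\mathcal D(X)\quad\text{for all }Q\in\mathcal Q.\tag{2.3}$$

*In particular, $\mathcal D$ is then finite on $\mathcal L^\infty$.*

**Proof.** Write $Q=\int(1_{\{Q>y\}}-1_{\{y<0\}})\,dy$. Since $E\ell=0$, Fubini's theorem gives

$$E[\ell Q]=\int_{-\infty}^\infty E[\ell\,1_{\{Q>y\}}]\,dy,\tag{2.4}$$

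and (a) follows from (2.1).

On an atomless space there is a variable $V$, uniform on $(0,1)$, with $Q=q_Q(1-V)$ almost surely [7, Appendix A]. The variable $X'=q_X(V)$ has the law of $X$. It gives equality in (2.1) for each event $\{Q>y\}$, because that event is $\{V<P(Q>y)\}$ up to a null set. Hence

$$\mathcal M_Q(X)=E[(EX'-X')Q]\le\mathcal D(X')=\mathcal D(X),$$

which is (b).

For (c), let $X_0$ be nonconstant with $\mathcal D(X_0)<\infty$. By concavity, $c_{X_0}(\alpha)\ge\varepsilon\alpha(1-\alpha)$ for some $\varepsilon>0$. If $Q'$ is an independent copy of $Q\in\mathcal Q$, then (b) yields

$$\mathcal D(X_0)\ge\varepsilon\int P(Q>y)P(Q\le y)\,dy=\tfrac\varepsilon2E|Q-Q'|\ge\tfrac\varepsilon2E|Q-1|.$$

Thus $K<\infty$, and finiteness on $\mathcal L^\infty$ follows from (1.1).

Now let $B$ have probability $\alpha\le\frac12$, and let $\alpha'=P(B\cap\{\ell>0\})$. Concavity gives $c_X(\alpha)\ge\frac{1-\alpha}{1-\alpha'}c_X(\alpha')$, so

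$$E[\ell_+1_B]\le c_X(\alpha')\le2c_X(\alpha).$$

This applies to $B=\{Q>y\}$ when $y\ge2K$. Therefore

$$E[\ell_+Q_+]\le2K\,E\ell_++2\int_{2K}^\infty c_X(P(Q>y))\,dy.$$

The same argument for $-X$ and the events $\{Q\le y\}$ gives, by (2.1),

$$E[\ell_-Q_-]\le2K\,E\ell_-+2\int_{-\infty}^{-2K}c_X(P(Q>y))\,dy.$$

Adding these inequalities and using (b) proves (2.3). □

Fix a free ultrafilter on the positive integers, and write $\operatorname{Lim}_j$ for limits along it. They exist for all sequences in $[0,\infty]$ and all bounded sequences in $\mathbb R^n$.

**Definition 1** (tail functionals)**.** *A tail functional is a map $\mathcal T:\mathcal L^2\to[0,\infty]$ of the form*

$$\mathcal T(X)=\operatorname{Lim}_j\int\mathcal D_\alpha(X)\,m_j(d\alpha),\tag{2.5}$$

*where $m_j$ is a finite nonnegative measure on $(0,\delta_j]\subset(0,1)$ and $\delta_j\to0$.*

Tail functionals are sublinear. Examples are $0$ and the lower worst-case deviation $EX-\inf X$.

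**Definition 2** (extended risk identifiers)**.** *Let $Q$ and $r_1Q,\dots,r_nQ$ be integrable, with $EQ=1$, and let $u,v\in\mathbb R^n$. The triple $(Q,u,v)$ is an extended risk identifier for $x^*$ if there are tail functionals $\mathcal T^-$ and $\mathcal T^+$ such that*

$$\mathcal M_Q(X)+\mathcal T^-(X)+\mathcal T^+(-X)\le\mathcal D(X)\quad\text{for all }X\in\mathcal L^2,\tag{2.6}$$

$$u\cdot x\le\mathcal T^-(x\cdot r),\qquad v\cdot x\le\mathcal T^+(-x\cdot r)\quad\text{for all }x\in\mathbb R^n,\tag{2.7}$$

$$(E[\xi Q]+u+v)\cdot x^*=\mathcal D(X^*).\tag{2.8}$$

The vector $u$ accounts for extreme losses and $v$ for extreme gains. For law-invariant $\mathcal D$, every ordinary identifier $Q$ of $X^*$ gives an extended identifier $(Q,0,0)$, by Proposition 1(b).

For $p=E[\xi Q]+u+v$, Proposition 1(a) and the definition give

$$p\cdot x\le\mathcal M_Q(x\cdot r)+\mathcal T^-(x\cdot r)+\mathcal T^+(-x\cdot r)\le f(x),\tag{2.9}$$

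with equality term by term at $x^*$. Hence $p\in\partial f(x^*)$. Likewise, $u$ is a subgradient of $x\mapsto\mathcal T^-(x\cdot r)$ at $x^*$, and $-v$ is a subgradient of $x\mapsto\mathcal T^+(x\cdot r)$ at $-x^*$.

## 3 Conditions for Minimum Deviation Without Finiteness

We use the normalization

$$S\cap\operatorname{int}\operatorname{dom}f\ne\emptyset.\tag{3.1}$$

It holds automatically if $\mathcal D(\pm r_i)<\infty$ for all $i$.

It can also be arranged in every other problem, apart from the trivial one with $S\cap\operatorname{dom}f=\{0\}$. Choose $y_1,\dots,y_d\in S\cap\operatorname{dom}f$ forming a basis for the span of that set. Take $y_1\cdot r,\dots,y_d\cdot r$ as the instruments, and substitute into the constraints. The feasible portfolios of finite deviation are the same as before. In the new coordinates, $\operatorname{dom}f$ contains the nonnegative orthant and $(1/d,\dots,1/d)$ is feasible, so (3.1) holds.

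The first step is standard convex analysis.

**Proposition 2** (optimality through the projected envelope)**.** *Let $C$ be the closure of $\{E[\xi Q]\mid Q\in\mathcal Q\}$. Under (3.1), $x^*$ is optimal if and only if some $p\in C\cap\Lambda(x^*)$ has $p\cdot x^*=f(x^*)$.*

**Proof.** By (1.1), $f$ is the support function of $C$. Hence $\partial f(x^*)=\{p\in C\mid p\cdot x^*=f(x^*)\}$ by [14, Corollary 23.5.3]. Since $S$ is polyhedral and (3.1) holds, optimality means that this set meets $\Lambda(x^*)$ [14, Theorem 27.4]. □

Condition (C) asks that $p$ be attained before the closure is taken. The next theorem accounts for the points that the closure adds.

**Theorem 1** (portfolios of minimum deviation)**.** *Let $\mathcal D$ be lower semicontinuous and law invariant, and let $(\mathcal P)$ be normalized as in (3.1). A feasible portfolio $x^*$ of finite deviation is optimal if and only if it has an extended risk identifier $(Q,u,v)$ with*

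$$E[\xi Q]+u+v\in\Lambda(x^*).\tag{3.2}$$

*If all elements of $\mathcal Q$ are nonnegative, one can take $v=0$. If the family $\{|\xi|Q\mid Q\in\mathcal Q\}$ is uniformly integrable, one can take $u=v=0$.*

**Proof.** Suppose (3.2) holds, and call its left side $p$. For $x\in S$, (2.9), (1.2) and (2.8) give $f(x)\ge p\cdot x\ge p\cdot x^*=f(x^*)$.

Conversely, let $x^*$ be optimal. If $X^*$ is constant, the triple $(1,0,0)$ serves. Otherwise Proposition 1(c) applies. Take $p$ from Proposition 2, and $Q_k\in\mathcal Q$ with $E[\xi Q_k]\to p$.

*Step 1: the integrable part.* By Komlós' theorem [11], a sequence bounded in $\mathcal L^1$ has a subsequence whose Cesàro means converge almost surely to an integrable variable. These means stay in $\mathcal Q$ and preserve the limit $p$. We may therefore assume that $Q_k\to Q\in\mathcal L^1$ almost surely.

For $x\in\operatorname{dom}f$, the quantity

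$$E|(x\cdot\xi)Q_k|=2E\big[((x\cdot\xi)Q_k)_+\big]-x\cdot E[\xi Q_k]$$

is bounded in $k$, by (2.3) and the convergence of the last term. This does not require $f(-x)$ to be finite. Since $\operatorname{dom}f$ spans $\mathbb R^n$, we obtain

$$\sup_kE\big[|\xi||Q_k|\big]<\infty.\tag{3.3}$$

By Fatou's lemma, $|\xi|Q$ is integrable, and hence so is each $r_iQ$.

*Step 2: splitting $p$.* Let $\phi_j(y)=\max\{-j,\min\{y,j\}\}$. Dominated convergence gives $E[\xi\phi_j(Q_k)]\to E[\xi\phi_j(Q)]$ as $k\to\infty$, and $E[\xi\phi_j(Q)]\to E[\xi Q]$ as $j\to\infty$. After passing to a diagonal subsequence and relabeling, we have $E[\xi\phi_j(Q_j)]\to E[\xi Q]$. Put

$$u_j=E[\xi(Q_j-j)_+],\qquad v_j=-E[\xi(Q_j+j)_-].$$

These vectors are bounded by (3.3). Let $u=\operatorname{Lim}_ju_j$ and $v=\operatorname{Lim}_jv_j$. Because $Q_j=\phi_j(Q_j)+(Q_j-j)_+-(Q_j+j)_-$, we get

$$p=E[\xi Q]+u+v.$$

This gives (3.2) and (2.8).

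*Step 3: the tail functionals.* Define

$$\mathcal T_j^-(X)=\int_j^\infty c_X(P(Q_j>y))\,dy,\qquad \mathcal T_j^+(X)=\int_{-\infty}^{-j}c_X(P(Q_j\le y))\,dy.$$

For $j>K$, each is a mixture of the $\mathcal D_\alpha$ with levels $\alpha\le K/j$. The total weights are $E(Q_j-j)_+$ and $E(Q_j+j)_-$, which are finite. Thus $\mathcal T^\pm=\operatorname{Lim}_j\mathcal T_j^\pm$ are tail functionals. By (2.1),

$$u_j\cdot x=\int_j^\infty E[(x\cdot\xi)1_{\{Q_j>y\}}]\,dy\le\mathcal T_j^-(x\cdot r),$$

$$v_j\cdot x=\int_{-\infty}^{-j}E[(-x\cdot\xi)1_{\{Q_j\le y\}}]\,dy\le\mathcal T_j^+(-x\cdot r).$$

Taking limits proves (2.7).

For every $X\in\mathcal L^2$, (2.1) and Proposition 1(b) give

$$\int_{-j}^jc_X(P(Q_j>y))\,dy+\mathcal T_j^-(X)+\mathcal T_j^+(-X)=\mathcal M_{Q_j}(X)\le\mathcal D(X).\tag{3.4}$$

We have $P(Q_j>y)\to P(Q>y)$ for all but countably many $y$. By Fatou's lemma, the lower limit of the first integral is at least $\mathcal M_Q(X)$. This proves (2.6). Finally, add a constant to $Q$ to make $EQ=1$. This changes neither $\mathcal M_Q$ nor $E[\xi Q]$.

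If $Q_j\ge0$, then $v_j=0$. Under uniform integrability,

$$|u_j|+|v_j|\le E\big[|\xi||Q_j|1_{\{|Q_j|>j\}}\big]\to0,$$

because $P(|Q_j|>j)\le K/j$. □

When $\mathcal D$ is finite and continuous, $\mathcal Q$ is bounded in $\mathcal L^2$. The uniform integrability then holds, and the $Q$ constructed above lies in $\mathcal L^2$. By (2.6) it lies in $\mathcal Q$, so the theorem returns condition (C).

We next locate the tail vectors. Suppose that not all the $r_i$ are constant, and set

$$\gamma(\alpha)=\sum_{i=1}^n\big[\mathcal D_\alpha(r_i)+\mathcal D_\alpha(-r_i)\big],\qquad h_\alpha(x)=\frac{\mathcal D_\alpha(x\cdot r)}{\gamma(\alpha)}.\tag{3.5}$$

Each $h_\alpha$ is sublinear with $0\le h_\alpha(x)\le\max_i|x_i|$. The functions with these properties form a compact metrizable space under locally uniform convergence.

The cluster points of $h_\alpha$ as $\alpha\to0$ are the *tail profiles* of the market. They form a nonempty compact set $\mathcal H$. Put

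$$\Gamma(x)=\bigcup_{h\in\mathcal H}\partial h(x).$$

This set is compact, since subgradient inequalities pass to limits. It does not involve $\mathcal D$.

**Theorem 2** (form of the tail vectors)**.** *Let $\mathcal D$ be lower semicontinuous and law invariant. Suppose that $\mathcal D(\pm r_i)<\infty$ for all $i$ and that not all $r_i$ are constant.*

(a) *In every extended risk identifier for $x^*$, the vector $u$ is a nonnegative combination of at most $n$ elements of $\Gamma(x^*)$. The same holds for $-v$ with $\Gamma(-x^*)$.*

(b) *Suppose the market has a single tail profile $h$, and let*

$$H(X)=\liminf_{\alpha\to0}\mathcal D_\alpha(X)/\gamma(\alpha).$$

*Then a feasible $x^*$ is optimal if and only if there exist an integrable $Q$ with $EQ=1$ and all $r_iQ$ integrable, numbers $\theta^-,\theta^+\ge0$, and vectors $g^-\in\partial h(x^*)$, $g^+\in\partial h(-x^*)$ such that*

$$\mathcal M_Q(X)+\theta^-H(X)+\theta^+H(-X)\le\mathcal D(X)\quad\text{for all }X\in\mathcal L^2,\tag{3.6}$$

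$$E[(EX^*-X^*)Q]+\theta^-h(x^*)+\theta^+h(-x^*)=\mathcal D(X^*),\tag{3.7}$$

$$E[\xi Q]+\theta^-g^--\theta^+g^+\in\Lambda(x^*).\tag{3.8}$$

*Here $0\cdot\infty=0$.*

**Proof.** Let $m_j$ be the measures defining $\mathcal T^-$, and let $\nu_j$ be the image of $\gamma(\alpha)\,m_j(d\alpha)$ under $\alpha\mapsto h_\alpha$. Along the ultrafilter, the masses of the $\nu_j$ tend to

$$\theta^-=\sum_i[\mathcal T^-(r_i)+\mathcal T^-(-r_i)],$$

which is finite by (2.6). By compactness, the $\nu_j$ converge weakly along the ultrafilter to a measure $\nu$ of mass $\theta^-$. Since $\delta_j\to0$, this measure is carried by $\mathcal H$. Thus

$$\mathcal T^-(x\cdot r)=\int_{\mathcal H}h(x)\,\nu(dh).$$

The vector $u$ is a subgradient of this function at $x^*$. Dominated convergence of the difference quotients gives, for every $y$,

$$u\cdot y\le\int_{\mathcal H}h'(x^*;y)\,\nu(dh)\le\theta^-\max_{g\in\Gamma(x^*)}g\cdot y.$$

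Hence $u\in\theta^-\operatorname{conv}\Gamma(x^*)$. In the same way, $-v\in\theta^+\operatorname{conv}\Gamma(-x^*)$, with $\theta^+$ defined from $\mathcal T^+$. Carathéodory's theorem for cones gives (a).

For necessity in (b), apply this to the triple from Theorem 1. We get $u=\theta^-g^-$ and $v=-\theta^+g^+$, so (2.8) and (3.2) become (3.7) and (3.8). If $c<H(X)$, then $\mathcal D_\alpha(X)\ge c\gamma(\alpha)$ for small $\alpha$, and so $\mathcal T^\pm(X)\ge c\,\theta^\pm$. Therefore (2.6) implies (3.6).

For sufficiency, let $p$ be the vector in (3.8). Since $H(x\cdot r)=h(x)$, (3.6) gives $p\cdot x\le f(x)$ for all $x$. Equality holds at $x^*$ by (3.7), and optimality follows from (1.2). □

In (b), $\gamma$ can be replaced by any positive function for which $\mathcal D_\alpha(x\cdot r)/\gamma(\alpha)$ has a finite limit for every $x$, not identically zero. Such a function is asymptotically proportional to the one in (3.5), so the change only rescales $h$, $H$ and $\theta^\pm$.

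## 4 The Exact Reach of Ordinary Risk Identifiers

We now ask when (C) is necessary as it stands. First we fix the deviation measure and vary the problem. Law invariance is not needed here, and $\Omega$ is arbitrary.

The answer belongs to the family of attainment results going back to James' theorem. Compare Fonf [8] for norms and Jouini, Schachermayer and Touzi [10] for risk measures on $\mathcal L^\infty$.

**Theorem 3** (deviation measures for which (C) is necessary)**.** *Let $\mathcal D$ be lower semicontinuous, and suppose that the closure $\mathcal V$ of $\operatorname{dom}\mathcal D$ is a linear subspace. The following are equivalent:*

(a) *in every problem $(\mathcal P)$, each optimal portfolio of finite deviation satisfies* (C);

(b) *every $X\in\operatorname{dom}\mathcal D$ has a risk identifier;*

(c) $\operatorname{dom}\mathcal D=\mathcal V$.

*If these fail, the elements of $\mathcal B=\{X\mid\mathcal D(X)\le1\}$ that have a risk identifier form a meager subset of $\mathcal B$.*

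**Proof.** To get (b) from (a), take the single instrument $r_1=X$ and the constraint $x_1=1$.

For $j\ge1$, let $\mathcal D^j$ be the supremum in (1.1) restricted to $\|Q\|_2\le j$. It is continuous, so

$$F_j=\{X\in\mathcal B\mid\mathcal D(X)\le\mathcal D^j(X)\}$$

is closed. Every element of $\mathcal B$ with an identifier lies in some $F_j$. We show that (c) holds if some $F_j$ has an interior point relative to $\mathcal B$. This proves the last assertion. Since $\mathcal B$ is complete, Baire's theorem then also shows that (b) implies (c).

Multiplying such a point by a factor slightly below $1$, we find a relative interior point $X_0$ with $\mathcal D(X_0)<1$. Choose an open ball $O$ about $X_0$ such that $O\cap\mathcal B\subset F_j$ and $\mathcal D^j<1$ on $O$. Then $\mathcal D$ does not take the value $1$ in $O$.

If $X\in O\cap\operatorname{dom}\mathcal D$, then $\mathcal D$ is finite, convex and lower semicontinuous on the segment $[X_0,X]$. It is therefore continuous there, so $\mathcal D(X)<1$. By lower semicontinuity, $\mathcal D\le1$ on $O\cap\mathcal V$.

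For any $X\in\mathcal V$, the set $X-(O\cap\mathcal V)$ is nonempty and open in $\mathcal V$. It contains some $X_1\in\operatorname{dom}\mathcal D$, and then $\mathcal D(X)\le\mathcal D(X_1)+1<\infty$. This is (c).

Finally assume (c), and let $\Pi$ be the orthogonal projection onto $\mathcal V$. The functional $\mathcal D\circ\Pi$ is finite, convex and lower semicontinuous, hence continuous. An optimal $x^*$ minimizes $\mathcal D(\Pi(x\cdot r))$ over $S\cap W$, where $W=\{x\mid x\cdot r\in\mathcal V\}$. Note that $W^\perp=\{E[rZ]\mid Z\in\mathcal V^\perp\}$.

The optimality rule for a continuous convex functional [15, 17] and Farkas' lemma give $Y\in\partial(\mathcal D\circ\Pi)(X^*)$ and $Z\in\mathcal V^\perp$ with $E[r(Y+Z)]\in\Lambda(x^*)$. Since $\mathcal D=\infty$ off $\mathcal V$, we have $Y+Z\in\partial\mathcal D(X^*)$. Thus $Q=1-Y-Z$ is a risk identifier, and $E[\xi Q]=E[r(Y+Z)]$. This proves (a). □

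The hypothesis on $\mathcal V$ holds for every symmetric deviation measure. It holds with $\mathcal V=\mathcal L^2$ whenever $\mathcal D$ is finite on $\mathcal L^\infty$. That covers all lower range dominated measures, meaning those with $\mathcal D(X)\le EX-\inf X$. By Proposition 1(c), it also covers all law-invariant measures that are finite at some nonconstant variable. In these last two classes, finiteness cannot be dropped for a single measure without changing (C) or restricting the problems.

Next we fix the market and vary the deviation measure. For the worst-case deviation alone, the issue is closely related to the convex cores of Csiszár and Matúš [5].

**Theorem 4** (markets in which (C) is necessary)**.** *For a return vector $r$ on an atomless space, the following are equivalent:*

(a) *for every lower semicontinuous, law-invariant $\mathcal D$ and every system of linear constraints, each optimal portfolio of finite deviation satisfies* (C);

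(b) *$r$ is bounded, and every extreme point of the convex hull of its support is an atom of its distribution.*

*In that case the identifier in* (C) *can be chosen bounded.*

**Proof.** Property (b) is the same for $r$ as for $\xi$. Let $G$ be the convex hull of the support of $\xi$.

Assume (b), and let $x^*$ be optimal. If $X^*$ is constant, $Q=1$ serves. Otherwise $K<\infty$, $f$ is finite, and the set $C$ of Proposition 2 is compact. It suffices to show that each extreme point $p$ of $C$ equals $E[\xi Q]$ for a bounded $Q\in\mathcal Q$. Convex combinations then represent all of $C$, and Proposition 2 gives (C).

By taking successive supporting hyperplanes at $p$, choose coordinates in which $p$ is the lexicographically greatest point of $C$. Let $z$ and $z'$ be the lexicographically greatest and least points of $G$. They are extreme, so the events $A=\{\xi=z\}$ and $A'=\{\xi=z'\}$ have probabilities $\pi,\pi'>0$. Fix $j$ with $K/j\le\min\{\pi,\pi'\}$. For $Q\in\mathcal Q$ put

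$$\tau=E(Q-j)_+,\qquad \tau'=E(Q+j)_-,\qquad \widetilde Q=\phi_j(Q)+\frac\tau\pi1_A-\frac{\tau'}{\pi'}1_{A'}.$$

Then $E\widetilde Q=1$ and $|\widetilde Q|\le j+K/\pi+K/\pi'$.

We claim that $\widetilde Q\in\mathcal Q$. Let $X\in\mathcal L^2$ and $\ell=EX-X$. For $\alpha\le\pi$, concavity and (2.1) give

$$c_X(\alpha)\ge\frac\alpha\pi c_X(\pi)\ge\frac\alpha\pi E[\ell1_A].$$

Integrating with $\alpha=P(Q>y)$, and arguing likewise for $-X$, we find

$$\frac\tau\pi E[\ell1_A]\le\int_j^\infty c_X(P(Q>y))\,dy,\qquad -\frac{\tau'}{\pi'}E[\ell1_{A'}]\le\int_{-\infty}^{-j}c_X(P(Q>y))\,dy.$$

By Proposition 1(a), $E[\ell\phi_j(Q)]$ is at most the remaining integral over $[-j,j]$. Hence $E[\ell\widetilde Q]\le\mathcal M_Q(X)\le\mathcal D(X)$, which proves the claim.

We can write $E[\xi(Q-j)_+]=\tau w$ and $E[\xi(Q+j)_-]=\tau'w'$ with $w,w'\in G$. Then

$$E[\xi\widetilde Q]-E[\xi Q]=\tau(z-w)+\tau'(w'-z').$$

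Apply this to a sequence with $E[\xi Q_k]\to p$. Along a subsequence, $\tau,\tau',w,w'$ converge, and $\widetilde Q_k$ converges weakly in $\mathcal L^2$ to a bounded $\widehat Q\in\mathcal Q$. With the limiting values,

$$E[\xi\widehat Q]-p=\tau(z-w)+\tau'(w'-z').$$

Since $w,w'\in G$, the right side is lexicographically nonnegative. But $E[\xi\widehat Q]\in C$, so $E[\xi\widehat Q]=p$. This proves (a) and the final assertion.

Now suppose $r$ is unbounded. Then some $X=\pm r_i$ is unbounded below, so $c_X(\alpha)/\alpha\to\infty$ as $\alpha\to0$. The formula

$$\mathcal D(Y)=\sup_{0<\alpha<1}\frac{c_Y(\alpha)}{c_X(\alpha)+\alpha(1-\alpha)}$$

defines a lower semicontinuous, law-invariant deviation measure with $\mathcal D(X)=1$. For $V$ uniform on $(0,1)$, the variable $Y_0=q_X(V)+2V-1$ has $c_{Y_0}(\alpha)=c_X(\alpha)+\alpha(1-\alpha)$. Thus every $Q\in\mathcal Q$ satisfies

$$\mathcal M_Q(X)+\int P(Q>y)P(Q\le y)\,dy=\mathcal M_Q(Y_0)\le\mathcal D(Y_0)=1.$$

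The integral is positive unless $Q=1$, so $E[(EX-X)Q]<1$ in all cases. Hence $X$ has no identifier, and (a) fails for constraints that single out this portfolio.

Lastly, suppose $r$ is bounded but an extreme point $z$ of $G$ is not an atom. Take $\mathcal D(X)=EX-\inf X$. Its envelope consists of the probability densities in $\mathcal L^2$ [17, Example 3], and $f$ is the support function of $G$.

Since $G$ is not a singleton, there is an $x^*$ for which $w\mapsto w\cdot x^*$ is nonconstant on $G$ and is maximized at $z$. Then $f(x^*)=z\cdot x^*>0$, and $x^*$ is optimal under the constraint $z\cdot x\ge f(x^*)$. Condition (C) would give $E[\xi Q]=\lambda z$, and multiplication by $x^*$ forces $\lambda=1$. A probability measure on $G$ whose mean is an extreme point is concentrated at that point. Thus $P(\xi=z)>0$, a contradiction. □

Property (b) holds for finitely many scenarios. It also holds for independent bounded returns that reach each of their two bounds with positive probability, however they are distributed in between. It fails whenever $r$ has a density.

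## 5 Applications to Master Funds

Let $r_0$ be the risk-free rate, and suppose that $x\cdot r$ is nonconstant for every $x\ne0$. With $\mu_i=Er_i-r_0$ and $\Delta>0$, consider

$$\mathcal P_0(\Delta)\qquad\text{minimize }\mathcal D(x\cdot r)\ \text{ subject to }\ \mu\cdot x\ge\Delta.$$

Following [17], $x^*$ is a *master fund* if it solves $\mathcal P_0(\Delta)$ for some $\Delta>0$ and $e=\sum_ix_i^*$ equals $1$, $-1$ or $0$. These values correspond to the positive, negative and threshold types.

**Theorem 5** (master funds without finiteness)**.** *In this setting, let $\mathcal D$ be lower semicontinuous and law invariant. Suppose the portfolios of finite deviation span $\mathbb R^n$, as they do if $\mathcal D(r_i)<\infty$ for each $i$. Let $x^*$ have finite deviation and $e\in\{1,-1,0\}$. Then $x^*$ is a master fund if and only if $EX^*>e\,r_0$ and, for some extended risk identifier $(Q,u,v)$,*

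$$Er_i-r_0=\beta_i\,[EX^*-e\,r_0],\qquad \beta_i=\frac{E[(Er_i-r_i)Q]+u_i+v_i}{\mathcal D(X^*)},\qquad i=1,\dots,n.\tag{5.1}$$

**Proof.** By D2 and D4, a solution of finite deviation makes the constraint active. So $x^*$ is a master fund exactly when $\Delta^*=\mu\cdot x^*=EX^*-e\,r_0$ is positive and $x^*$ solves $\mathcal P_0(\Delta^*)$.

The convex cone $\operatorname{dom}f$ has an interior point $y$. For large $t$, the point $y+tx^*$ is both interior and feasible, so (3.1) holds. By Theorem 1, optimality means $E[\xi Q]+u+v=\lambda\mu$ for some extended identifier and some $\lambda\ge0$. Multiplying by $x^*$ gives $\lambda=\mathcal D(X^*)/\Delta^*$, and the equation becomes (5.1). □

Suppose in addition that Theorem 2(b) applies, with $h$ positive and differentiable at $\pm x^*$. Then

$$\beta=w_0\,\frac{E[\xi Q]}{E[(EX^*-X^*)Q]}+w_-\,\frac{\nabla h(x^*)}{h(x^*)}+w_+\,\frac{-\nabla h(-x^*)}{h(-x^*)}.\tag{5.2}$$

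The weights are the three terms of (3.7) divided by $\mathcal D(X^*)$. They are nonnegative and sum to $1$. If $w_0=0$, then $\mathcal M_Q(X^*)=0$, so $Q=1$ and the first term is absent.

The first vector in (5.2) has the form found in [17]. The other two are *tail betas*. At a given portfolio they are the same for all these deviation measures, which influence only their weights.

## 6 Examples of CAPM-like Relations With Tail Betas

**Example 1** (master funds for bounded returns)**.** *In the setting of Section 5, let $r$ be bounded. Theorem 2(b) applies to every lower semicontinuous, law-invariant $\mathcal D$ that is finite at some nonconstant variable, with*

$$H(X)=EX-\inf X,\qquad g^-=Er-z^-,\qquad g^+=Er-z^+.$$

*Here $z^-$ minimizes and $z^+$ maximizes $x^*\cdot z$ over the convex hull of the support of $r$. For the lower worst-case deviation, the betas are*

$$\beta_i=\frac{Er_i-z_i^-}{EX^*-\inf X^*}.\tag{6.1}$$

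**Detail.** Proposition 1(c) gives $\mathcal D(\pm r_i)<\infty$. Since $\mathcal D_\alpha(X)\to EX-\inf X$, we can take $\gamma=1$. Then $h$ is the support function of $G$, which gives the formulas for $g^\pm$.

For the lower worst-case deviation, $f=h$. Every subgradient is therefore obtained with $Q=1$, $\theta^-=1$ and $\theta^+=0$. This extends the corresponding case of [17, Example 7], where $\Omega$ is finite. □

**Example 2** (master funds for entropic deviation)**.** *For $\kappa>0$, let*

$$\mathcal D(X)=\inf_{s>0}s^{-1}\big(\log Ee^{s(EX-X)}+\kappa\big).$$

*Let the $\xi_i$ be independent, with density proportional to $e^{-|y|}(1+|y|)^{-3}$. For $|s|\le1$, put $\psi(s)=\log Ee^{s\xi_1}$ and $\eta(s)=s\psi'(s)-\psi(s)$; both are finite at $s=\pm1$. Assume $\kappa>n\eta(1)$. For $x^*\ne0$ set*

$$\rho=\max_i|x_i^*|,\qquad s_i=x_i^*/\rho,\qquad\theta=\kappa-\sum_i\eta(s_i)>0.$$

*Then $\mathcal D(X^*)=\rho\,[\kappa+\sum_i\psi(s_i)]$, and $x^*$ has no extended identifier with $u=v=0$. If $|x_i^*|=\rho$ only for $i=k$, the betas are uniquely given by*

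$$\beta_i=\frac{\psi'(s_i)+\theta\operatorname{sign}(x_k^*)\,1_{\{i=k\}}}{\mathcal D(X^*)}.\tag{6.2}$$

**Detail.** This is the deviation associated with entropic value-at-risk [1]. To check lower semicontinuity on $\mathcal L^2$, take a convergent sequence with bounded deviations and nearly minimizing parameters $s$. These parameters stay away from $0$. If they have a finite cluster point, apply Fatou's lemma there. If they tend to $\infty$, apply it at each fixed $s$, using that $s^{-1}\log Ee^{s\ell}$ increases with $s$, and then let $s\to\infty$.

For $\ell=EX-X$ with $Ee^{s\ell}<\infty$, and any probability density $Q'$ of finite entropy, the entropy inequality states that

$$sE[\ell Q']\le\log Ee^{s\ell}+E[Q'\log Q'].\tag{6.3}$$

Take $\gamma(\alpha)=\log(1/\alpha)$. Applying (6.3) to $Q'=1_B/\alpha$ with $P(B)=\alpha$ gives $H(X)\le1/s$, even with an upper limit in place of the lower one.

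For $X=x\cdot r$ with $x\ne0$, we may take $s=1/\max_i|x_i|$. In the other direction, testing on events that depend only on $r_i$ gives $\mathcal D_\alpha(x\cdot r)\ge\mathcal D_\alpha(x_ir_i)$, and the density shows that $\mathcal D_\alpha(x_ir_i)/\gamma(\alpha)\to|x_i|$. So there is a single tail profile, $h(x)=\max_i|x_i|$.

Let $Q=\exp\sum_i(s_i\xi_i-\psi(s_i))$, which has entropy $\kappa-\theta$. For general $X$ with $Ee^{s\ell}<\infty$, pass to the copy $X'$ used in Proposition 1(b), and write $\ell'=EX'-X'$. The positive part of $\ell'Q$ is integrable by Young's inequality. Its negative part is integrable because $Q$ is bounded on $\{\ell'<0\}$. Hence $\mathcal M_Q(X)=E[\ell'Q]$, and (6.3) yields

$$\mathcal M_Q(X)+\theta H(X)\le s^{-1}(\log Ee^{s\ell}+\kappa-\theta)+s^{-1}\theta.$$

Taking the infimum over $s$ gives (3.6) with $\theta^-=\theta$ and $\theta^+=0$. At $X^*$ we have

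$$E[(x^*\cdot\xi)Q]+\theta\rho=\rho\Big[\kappa+\sum_i\psi(s_i)\Big]\ge\mathcal D(X^*),$$

where the inequality comes from $s=1/\rho$ in the definition of $\mathcal D$. Together with (3.6), this proves (3.7) and the formula for $\mathcal D(X^*)$. When the largest position is unique, that formula shows that $f$ is differentiable at $x^*$. Its only subgradient is then $E[\xi Q]+\theta\nabla h(x^*)$, which gives (6.2).

Finally, suppose $(Q',0,0)$ were an extended identifier. By (2.6), $E[ZQ']-\log Ee^Z\le\kappa$ for all bounded $Z$. The variational formula for entropy shows that $Q'$ is a probability density with entropy at most $\kappa$. Equation (2.8) says that $E[Q'\log Q]=\kappa$. On the other hand, $E[Q'\log Q]\le E[Q'\log Q']$, with equality only for $Q'=Q$. Thus $Q$ would have entropy $\kappa$, contradicting $\theta>0$. □

In this market every portfolio has finite deviation, and master funds exist whenever $\mu\ne0$, by [17, Theorem 1] and rescaling. None of them satisfies (C), even if integrable identifiers are admitted. Theorem 5 characterizes all of them, and (6.2) shows that the missing premium is carried entirely by the largest position when that position is unique.
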